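# A SHORT CONVERGENCE PROOF FOR INCREMENTALLY TRAINED GENERATOR MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixture of generative networks can be built one generator at a time, each new generator being fitted to the error left by the earlier ones. Tan et al. (2019) showed that if every fit is optimal up to $\epsilon$ in a Hilbert norm, then the error of the mixture is asymptotically within $\epsilon$ of the best possible. We prove this by a single induction, which keeps the accumulated error below an arithmetic progression. The induction step expands one square, and there are no cases. The proof does not need the original connectedness hypothesis, and it also covers a target that changes finitely often.

## 1 INTRODUCTION

A generative adversarial network (Goodfellow et al., 2014) looks for an approximation of a data distribution $\rho$ in the set $\Pi$ of distributions that its generator can produce. When $\Pi$ is not convex, a mixture of generators may do better than any single one. The limit on what mixtures can achieve is the distance $a$ from $\rho$ to the convex hull of $\Pi$. The main theorem of Tan et al. (2019), their Proposition 2 as formalized in their Lemma 2, says that greedy training with tolerance $\epsilon$ has asymptotic error at most $a+\epsilon$.

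Their proof studies $d_n$, which is $n$ times the error after $n$ rounds. It projects $\Pi$ onto a line and uses connectedness to identify the image with that of the convex hull. Pythagoras' theorem then gives
$$d_{n+1}\le\epsilon+\sqrt{(\operatorname{diam}\Pi)^2+(a+d_n)^2}.$$
This recursion is treated in two cases:

1. For $a>0$, the root is linearized, the lower bound $d_n\ge na$ is inserted, and a harmonic series is summed.
2. For $a=0$, a comparison sequence is introduced and bounded by a separate induction.

We avoid both the geometric construction and the recursion. The theorem concerns only the slope of $d_n$, so an upper bound $r_n$ on $d_n$ may start as high as we like. Given $\eta>0$, we start so high that the squared length of every possible step is at most $2\eta r_n$. The induction step then reduces to
$$r_n^2+2ar_n+2\eta r_n\le(r_n+a+\eta)^2 .$$
Our contributions are the following.

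- We give a complete proof of the theorem in a few lines (Appendix A.1). It uses linearity and the Cauchy–Schwarz inequality.
- The same lines prove more: $\Pi$ may be disconnected, and any finite number of initial generators may be arbitrary.
- A variant of the induction gives an explicit bound for unequal weights.

### 1.1 RELATED WORKS

The only earlier proof of the full statement that we know is that of Tan et al. Two other lines of work come close to it.

#### 1.1.1 TARGETS INSIDE THE CONVEX HULL

For $a=\epsilon=0$, the theorem is the greedy form of Maurey's lemma (Pisier, 1981). This case has a short folklore proof, recorded in Ivanov (2019, Section 3): choose a point whose inner product with the current sum is nonpositive, expand the square, and induct. Similar computations underlie the approachability theorem of Blackwell (1956), the greedy approximation results of Jones (1992) and Barron (1993), and the analysis of herding (Bach et al., 2012). For uniformly smooth norms, Ivanov also uses the fact that a well-chosen step costs little once the sum is long. He argues from the last time the sum was below a large threshold.

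Our induction step is borrowed from the folklore proof, and our high starting value plays the role of Ivanov's threshold. What we add is an induction hypothesis under which the same step handles all $a$ and $\epsilon$ at once, with no need to ask whether the sum is long or short.

#### 1.1.2 GENERAL TARGETS AND INEXACT STEPS

Lee et al. (1996) treat targets outside the convex hull. Ye & Bartlett (2017) analyze inexact greedy steps for smooth convex objectives, and their Theorem 1 gives convergence when the suitably normalized step errors tend to zero.

In our setting these analyses track the squared distance, whereas the tolerance is constant and applies to the distance itself. Inserting it directly into Lemma 2 of Ye & Bartlett gives $L^2\le a^2+2\epsilon L$ for the asymptotic error $L$. At $a=0$ this is $L\le2\epsilon$, while the theorem asserts $L\le\epsilon$. Our proof loses nothing here because it adds $\epsilon$ only after the square has been removed.

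## 2 PRELIMINARIES

Following Tan et al., we regard distributions as points of a Hilbert space $\mathcal H$. We take $\mathcal H$ to be real; in a complex space one uses the real part of the inner product. Let $\Pi\subset\mathcal H$ be nonempty and bounded, let $K$ be its closed convex hull, and let $\rho\in\mathcal H$ be the target. Put
$$a=\inf_{q\in K}\|q-\rho\|,\qquad B=\sup_{p\in\Pi}\|p-\rho\|.$$
A closed half-space that contains $\Pi$ also contains $K$. Hence
$$\inf_{p\in\Pi}\langle s,p\rangle=\inf_{q\in K}\langle s,q\rangle\qquad\text{for every }s\in\mathcal H.\tag{1}$$

### 2.1 GENERATOR GROUP

A group of $n$ generators is a list $p_1,\dots,p_n\in\Pi$ with weights $\omega_i>0$. Its total weight and its mixture are
$$\Phi_n=\sum_{i=1}^n\omega_i,\qquad T_n=\frac1{\Phi_n}\sum_{i=1}^n\omega_ip_i .$$
Empty sums are zero.

## 3 THE INCREMENTAL TRAINING FRAMEWORK

After $n$ rounds, the algorithm of Tan et al. freezes the group and trains the next generator towards
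$$\rho_n=\frac{\Phi_{n+1}\rho-\sum_{i\le n}\omega_ip_i}{\omega_{n+1}} .$$
This is the value of $p_{n+1}$ that would make $T_{n+1}=\rho$. Their analysis assumes that training finds a nearest point of $\Pi$ up to a tolerance $\epsilon\ge0$:
$$\|p_{n+1}-\rho_n\|\le\inf_{p\in\Pi}\|p-\rho_n\|+\epsilon.\tag{$\star$}$$
We make the same assumption and use nothing else about training. Their formal statement takes all $\omega_i=1$, so that $\rho_n=(n+1)\rho-nT_n$. We do so too unless weights are mentioned.

## 4 THEORETICAL ANALYSES

### 4.1 CONVERGENCE ANALYSIS

**Proposition 1.** *Let $\Pi$ be bounded, and suppose that $(\star)$ holds for all sufficiently large $n$. Then*
$$\limsup_{n\to\infty}\|T_n-\rho\|\le a+\epsilon .$$
*In particular, if $\epsilon>0$ and $\delta>0$, then $\|T_n-\rho\|\le a+(1+\delta)\epsilon$ for all sufficiently large $n$.*

This is the theorem of Tan et al. without the connectedness hypothesis. Their Lemma 2 states the second form for $\epsilon=0$ as well. In that case it must be read as the first form, as Example 1 shows.

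The proposition also locates the mixture. Let $p^*$ be the point of $K$ nearest to $\rho$. Since $T_n\in K$, we have $\langle T_n-p^*,p^*-\rho\rangle\ge0$, and so $\|T_n-p^*\|^2\le\|T_n-\rho\|^2-a^2$. Thus $\limsup\|T_n-p^*\|^2\le2a\epsilon+\epsilon^2$, and exact training converges to $p^*$.

Proposition 1 follows from the next lemma on letting $n\to\infty$ and then $\eta\to0$.

**Lemma 1.** *Let $m\ge1$, and suppose that $(\star)$ holds for all $n\ge m$. For every $\eta>0$ there is a constant $M$ such that*
$$\|T_n-\rho\|\le a+\eta+\epsilon+\frac Mn\qquad\text{for all }n\ge m .$$

Because the first $m$ generators are unrestricted, we also recover the online guarantee of Tan et al.

**Corollary 1.** *If the target changes finitely many times during training, the conclusion of Proposition 1 holds for the final target.*

### 4.2 UNEQUAL WEIGHTS

The following extension is not needed for the results above.

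**Proposition 2.** *Let the weights be arbitrary, let $m\ge0$, and suppose that $(\star)$ holds for all $n\ge m$. Then for all $n>m$,*
$$\|T_n-\rho\|\le a+\epsilon+B\,\frac{\Phi_m+\sqrt{\omega_1^2+\dots+\omega_n^2}}{\Phi_n}.$$

For unit weights and $m=0$, the bound is $a+\epsilon+B/\sqrt n$. A bound of this shape appears in the proof of Tan et al. for the case $a=0$.

All three statements are proved in Appendix A.

## 5 EXAMPLES

These examples show the limits of the statements. In each of them $\rho=0$.

**Example 1 (exact training).** Let $\Pi$ be the unit circle in $\mathbb R^2$, so that $a=0$, and let $p_n=(-1)^ne$ for a unit vector $e$. Then $(\star)$ holds with $\epsilon=0$, but $\|T_n\|=1/n$ for odd $n$. So the bound $a+(1+\delta)\epsilon=0$ fails infinitely often, although $\Pi$ is bounded and connected.

**Example 2 (the limit is sharp).** For any $a,\epsilon\ge0$, let $\Pi=[a,a+\epsilon]\subset\mathbb R$ and $p_n=a+\epsilon$. Then $(\star)$ holds, and $\|T_n\|=a+\epsilon$ for all $n$.

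**Example 3 (the rate is sharp).** Let $\Pi=\{e_1,e_2,\dots\}$ be orthonormal and let $p_n=e_n$. Then $a=0$, $B=1$, and $(\star)$ holds with $\epsilon=0$. Here $\|T_n\|=1/\sqrt n$, which is equality in Proposition 2 with $m=0$.

**Example 4 (convergence requires a condition on the weights).** On the unit circle with $\omega_n=3^n$, every choice of generators has $\|T_n\|\ge(\omega_n-\Phi_{n-1})/\Phi_n\ge1/3$, although $a=0$.

## 6 FUTURE WORK

Both the original theorem and our proof take $(\star)$ as a hypothesis. It would be useful to know for which architectures and discriminators adversarial training satisfies it with a tolerance independent of $n$.

## A PROOFS

### A.1 PROOF OF LEMMA 1

*Proof.* As Tan et al. do, translate so that $\rho=0$ and consider $S_n=nT_n$. Then $(\star)$ reads
$$\|S_{n+1}\|\le\inf_{p\in\Pi}\|S_n+p\|+\epsilon .$$
Put $M=\|S_m\|+B^2/(2\eta)$ and $r_n=M+n(a+\eta+\epsilon)$. We must show that $\|S_n\|\le r_n$ for all $n\ge m$.

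This is clear for $n=m$. Suppose it holds for $n$. By (1) and Cauchy–Schwarz, $\inf_{p\in\Pi}\langle S_n,p\rangle\le ar_n$. By the choice of $M$, every $p\in\Pi$ has $\|p\|^2\le2\eta r_n$. Expanding the square,
$$\inf_{p\in\Pi}\|S_n+p\|^2\le r_n^2+2ar_n+2\eta r_n\le(r_n+a+\eta)^2 .$$
Hence $\|S_{n+1}\|\le r_n+a+\eta+\epsilon=r_{n+1}$. $\square$

### A.2 PROOF OF COROLLARY 1

*Proof.* From some round $m\ge1$ on, $(\star)$ holds for the final target, so Proposition 1 applies.

One may instead restart the algorithm at round $m$, leaving the old generators out of the training targets. Proposition 1 then applies to the average of $p_{m+1},\dots,p_n$. This average differs from $T_n$ by at most $(m/n)\operatorname{diam}\Pi$, so the conclusion is the same. $\square$

### A.3 PROOF OF PROPOSITION 2

*Proof.* Translate so that $\rho=0$, and put
$$S_n=\sum_{i\le n}\omega_ip_i,\qquad \sigma_n=B\Big(\sum_{i\le n}\omega_i^2\Big)^{1/2},\qquad r_n=B\Phi_m+\sigma_n+(a+\epsilon)\Phi_n .$$
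We show that $\|S_n\|\le r_n$ for all $n\ge m$. For $n=m$ this follows from the triangle inequality.

Suppose it holds for $n$, and write $\omega=\omega_{n+1}$ and $h=\sigma_{n+1}-\sigma_n\ge0$. Then
$$\omega^2B^2=\sigma_{n+1}^2-\sigma_n^2=2h\sigma_n+h^2\le2hr_n+h^2 .$$
As before, $\inf_{p\in\Pi}\langle S_n,p\rangle\le ar_n$. Therefore
$$\inf_{p\in\Pi}\|S_n+\omega p\|^2\le r_n^2+2\omega ar_n+2hr_n+h^2\le(r_n+\omega a+h)^2 .$$
Since $\rho_n=-S_n/\omega$, multiplying $(\star)$ by $\omega$ gives
$$\|S_{n+1}\|\le r_n+\omega a+h+\omega\epsilon=r_{n+1}.$$
This completes the induction, and dividing $\|S_n\|\le r_n$ by $\Phi_n$ gives the stated bound. $\square$
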